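# The Recurrent Neural Tangent Kernel at Infinite Sequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Recurrent Neural Tangent Kernel (RNTK) describes a recurrent neural network (RNN) whose width tends to infinity at a fixed sequence length. Long-term dependencies concern the opposite order of limits, in which one finite network reads ever longer sequences. We study this order for a noiseless, weight-tied tanh or erf RNN with Gaussian weights, driven by Gaussian inputs of any fixed dimension, including one. For all hyperparameters, we prove that the hidden states follow the infinite-width kernel for all time. We also prove that the infinite-time growth rate of the gradients converges to the exponent $\lambda$ predicted by that kernel. This establishes the transition from vanishing to exploding gradients, or from order to chaos, in finite input-driven networks. Whenever $\lambda<0$, the RNTK describes both initialization and training at a width that does not depend on the sequence lengths.

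## 1 Introduction

Very wide neural networks train like kernel machines [2]. Alemohammad, Wang, Balestriero and Baraniuk [1] derived the corresponding kernel for RNNs. They used it to predict how the hyperparameters weight distant time steps, and they asked which of these insights extend to finite RNNs.

Fixed-length limit theorems do not answer this question for long sequences. They rely on each multiplication by the recurrent matrix revealing fresh randomness, and a network of width $n$ exhausts that randomness in $n$ steps. Afterwards its state may depend on the weights in an arbitrary way. The only new randomness is the input, which may be a single number per step.

***In this paper, we show that the infinite-width predictions remain valid on infinitely long sequences.*** We address three questions.

***Q: Does a finite RNN eventually drift away from its kernel?*** It does not, even when the network is chaotic and its initial state is chosen with knowledge of the weights.

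***Q: When do the gradients of a finite RNN vanish or explode?*** This is the classical obstacle to learning long-term dependencies [4]. A scalar recursion gives the rate, and hence the threshold.

***Q: Must the width grow with the sequence length for the RNTK to apply?*** It need not grow anywhere in the ordered phase.

Our contributions are:

**[C1]** A limit theorem for the hidden states that is uniform in time and in the initial state (Section 3.1).

**[C2]** Matching upper and lower bounds on the infinite-time top Lyapunov exponent of a finite noiseless RNN, in both phases (Section 3.2).

**[C3]** Convergence to the RNTK, at initialization and during training, uniformly over all sequence lengths in the ordered phase (Section 3.3).

## 2 Background and Related Work

**Notation.** For $a,a'\in\mathbb R^n$ we use the normalized quantities $\langle a,a'\rangle=\frac1n\sum_i a_ia'_i$, $\|a\|_p^p=\frac1n\sum_i|a_i|^p$ and $\|a\|=\|a\|_2$. Matrices carry the operator norm. Inputs and parameters carry the Euclidean norm $|\cdot|$. The *density* of a vector is its fraction of nonzero coordinates. Constants $c,C>0$ may change from line to line and never depend on $n$.

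**Recurrent Neural Networks.** Let $\phi$ be tanh or erf. The network computes
$$g_t=Wh_{t-1}+u(x_t),\qquad h_t=\phi(g_t),\qquad f_\theta(x)=\tfrac{\sigma_v}{\sqrt n}V^\top h_T,\tag{1}$$
where $W=\sigma_w\mathbf W/\sqrt n$ and $u(x)=\sigma_uUx/\sqrt m+\sigma_bb$. The entries of $\theta=(\mathbf W,U,b,V)$ are initialized i.i.d. $\mathcal N(0,1)$. We fix $m\ge1$, $\sigma_w,\sigma_u,\sigma_v>0$ and $\sigma_b\ge0$. The inputs $x_t\sim\mathcal N(0,I_m)$ are independent of each other and of $\theta$. The *gains* are $d_t=\phi'(g_t)$, and
$$J_{r,t}=\partial h_t/\partial h_r=\operatorname{diag}(d_t)W\cdots\operatorname{diag}(d_{r+1})W.$$

**The RNTK.** For $G\sim\mathcal N(0,K)$ in $\mathbb R^2$, put $\mathrm V_\psi[K]=\mathbb E\,\psi(G_1)\psi(G_2)$ and $\Phi[K]=\mathbb E\,\phi(G)\phi(G)^\top$. Let $\kappa(x,x')=\sigma_u^2\,x\cdot x'/m+\sigma_b^2$, and let $\kappa_t$ be its $2\times2$ Gram matrix at $(x_t,x_t')$. The forward kernel is
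$$K_0=0,\qquad K_t=\sigma_w^2\Phi[K_{t-1}]+\kappa_t.\tag{2}$$
Sequences of lengths $T\le T'$ are aligned at their ends, and the row and column of a sequence that has not yet begun are zero. With zero initial states, the RNTK of [1] is
$$\Theta(x,x')=\sigma_v^2\mathrm V_\phi[K_{T'}]+\sum_{t\le T'}\Pi_t\,[K_t]_{12},\qquad \Pi_t=\sigma_v^2\sigma_w^{2(T'-t)}\prod_{j=t}^{T'}\mathrm V_{\phi'}[K_j].\tag{3}$$
At fixed lengths it is the limit of $\widehat\Theta(x,x')=\nabla_\theta f_\theta(x)\cdot\nabla_\theta f_\theta(x')$.

**The mean-field exponent.** With $G\sim\mathcal N(0,1)$, the diagonal of (2) obeys
$$q_t=\sigma_w^2\,\mathbb E\,\phi(\sqrt{q_{t-1}}G)^2+\kappa(x_t,x_t).$$
It converges in law to a variable $q_\infty$ (Appendix A.1). Define
$$\chi(q)=\sigma_w^2\,\mathbb E\,\phi'(\sqrt qG)^2,\qquad \lambda=\tfrac12\,\mathbb E\log\chi(q_\infty).\tag{4}$$
The *ordered* phase is $\lambda<0$ and the *chaotic* phase is $\lambda>0$.

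**Earlier work.** The transition to chaos was predicted in [5] and, in discrete time with independent noise at every neuron, in [6]. The input-driven prediction (4) is due to Massar and Massar [7] and Wainrib and Galtier [8]. These derivations send the width to infinity first. Clark [9] computes the Lyapunov spectrum of the autonomous network by a cavity method, under an assumed exchange of limits.

The rigorous limits in [1, 3, 10, 11] concern a fixed time horizon. The training guarantees in [12, 13] use widths that grow with the length. For critical linear recurrences, Seleznova [14] shows that the infinite-width approximation fails at length $\sqrt n$.

## 3 Finite RNNs on Infinitely Long Sequences

We realize the weights for all widths on one probability space. A statement that holds almost surely for all large $n$ also holds with probability tending to one. All proofs are in the Appendices.

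### 3.1 The Forward Kernel at All Times

**Theorem 1.** *Let $\psi:\mathbb R^2\to\mathbb R$ be bounded and Lipschitz, let $\varepsilon>0$, and let $x,x'$ be independent input sequences. There is $t_0$ such that, almost surely, for all large $n$,*
$$\sup_{t\ge t_0}\ \sup_{h_0,h_0'\in[-1,1]^n}\mathbb E_{x,x'}\Big|\frac1n\sum_i\psi(g_{t,i},g'_{t,i})-\mathbb E_{G\sim\mathcal N(0,K_t)}\psi(G)\Big|\le\varepsilon .$$
*For zero initial states, the same bound holds at the last step of two sequences of any lengths $T,T'\ge1$.*

**Remarks.** The supremum over time is taken at fixed width, and the initial states may depend on the weights. There is no condition on $\lambda$.

### 3.2 The Rate of Vanishing and Exploding Gradients

**Theorem 2.** *Let $\varepsilon>0$. Almost surely, for all large $n$, the following holds. For every $h_0\in[-1,1]^n$, every $v\ne0$ and almost every infinite input sequence,*
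$$\lambda-\varepsilon\le\liminf_{T\to\infty}\frac1T\log\|J_{0,T}v\|\le\limsup_{T\to\infty}\frac1T\log\|J_{0,T}\|\le\lambda+\varepsilon .$$

**Remarks.** Both phases occur. We have $\lambda<0$ if $\sigma_w\phi'(0)\le1$. Since $\chi(q)\ge c\sigma_w^2/\sqrt{1+q}$, we have $\lambda\to\infty$ as $\sigma_w\to\infty$. For erf, $\chi(q)=4\sigma_w^2/(\pi\sqrt{1+4q})$.

When $\lambda>0$, a single finite network driven by a scalar signal therefore stays chaotic forever. To our knowledge, this is the first proof of prediction (4) for the infinite-time exponent of a network without internal noise.

### 3.3 The RNTK Uniformly in the Sequence Length

Let $\mathcal X$ consist of a fixed number of independent input sequences, with arbitrary labels $y$ in $[-1,1]$. Let $\theta_\tau$ follow gradient flow on $\frac12|f_\theta(\mathcal X)-y|^2$. The RNTK prediction solves
$$\partial_\tau f^{\rm ker}_\tau(x)=-\Theta(x,\mathcal X)\big(f^{\rm ker}_\tau(\mathcal X)-y\big),\qquad f_0^{\rm ker}=f_{\theta_0}.$$

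**Theorem 3.** *Suppose $\lambda<0$ and the initial states are zero. Fix $\varepsilon,c_0>0$. As $n\to\infty$, the following probabilities over weights and inputs tend to zero uniformly over the lengths of all the sequences:*

1. *$\mathbb P(|\widehat\Theta(x,x')-\Theta(x,x')|>\varepsilon)$ at initialization, where $x'=x$ or $x'$ is independent of $x$;*
2. *$\mathbb P\big(\Theta(\mathcal X,\mathcal X)\succeq c_0I\text{ and }\sup_{\tau\ge0}|f_{\theta_\tau}(x)-f_\tau^{\rm ker}(x)|>\varepsilon\big)$, where $x$ is a training sequence or an independent test sequence.*

**Remarks.** In this setting, the two convergence theorems of [1] become uniform in the length. The condition $\lambda<0$ allows $\|W\|>1$ and arbitrarily long stretches of expansion.

### 3.4 Insights into the Proof

A large input saturates most neurons and moves any state close to one fixed vector. Such *resets* recur at a rate independent of $n$. They are far too rare to keep the network near its kernel by continuity alone, so the main task is to show that one approximate reset suffices for all time.

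Consider all states reachable from one initial state in $t$ steps. A union bound shows that $W$ acts on them like a fresh Gaussian matrix, up to an error of Hilbert–Schmidt norm $O(\sqrt t)$. The inputs spread these states over many directions, so the error affects most of them very little. It could still accumulate through feedback. To prevent this, we write it as an average of sparse perturbations, which are too few in number to correlate with $W$.

The lower bound in Theorem 2 also needs a small-ball estimate. It shows that no initial condition can suppress a tangent vector along many different continuations at once.

We use Gaussian conditioning [15], as do [1, 3]. Deducing Gaussian behavior from a counting bound is in the spirit of [16]. The sparse averaging is a form of Maurey's empirical method [17].

## 4 Conclusions

For the network (1), the infinite-width kernel determines the long-run statistics and the gradient growth rate of wide finite networks. In the ordered phase it also determines training on arbitrarily long sequences.

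Our results give no rate in $n$, and the proof uses the unbounded support of the inputs. We do not treat bounded inputs, deep or gated architectures, or $\widehat\Theta$ itself when $\lambda\ge0$.

## A Preliminaries

Write $\sigma=\sigma_w$. Products of vectors are coordinatewise. Almost surely, for large $n$, we have $\|W\|\le3\sigma$ and $\|u(x)\|\le C(1+|x|)$, and the least singular value of $W$ is at least $n^{-3}$ [20].

### A.1 The Kernel Recursion

**Lemma 1.** *Run (2) from $K_1=\sigma^2S+\kappa_1$, where $S\succeq0$ has diagonal entries at most $1$ and $x,x'$ are independent. As $s\to\infty$, uniformly in the initial matrices:*

*(a) $\mathbb E\big(\prod_{j\le s}\sigma^2\mathrm V_{\phi'}[K_j]\big)^2\to0$;*

*(b) the difference between the values of $K_s$ for two initial matrices tends to zero in probability.*

By Gaussian integration by parts, the product in (a) equals $\partial\mathrm V_\phi[K_s]/\partial S_{12}$.

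*Proof.* (a) Let $q_j,q_j'$ be the diagonal entries of $K_j$ and $\rho_j$ its correlation coefficient. Hermite expansion gives $\rho_j=f_j(\rho_{j-1})$, with $f_j$ holomorphic on the unit disc. Define $\alpha_j\in(0,\pi/2)$ by $\sin^2\alpha_j=\kappa(x_j,x_j)/q_j$, and $\alpha_j'$ likewise. Cauchy–Schwarz gives $|f_j|\le r_j:=\cos(\alpha_j-\alpha_j')$.

The Schwarz–Pick lemma for $f_j/r_j$ yields $|f_j'(\rho)|\le r_j(1-f_j(\rho)^2)/(1-\rho^2)$. Hence
$$\prod_{l=j}^{s-1}\sigma^2\mathrm V_{\phi'}[K_l]\le\sqrt{\frac{q_sq_s'}{q_jq_j'}}\ \frac{r_{j+1}\cdots r_s}{1-\rho_j^2}.$$

Call an even $j$ *good* if $q_j,q_j'\ge\delta$ and $r_j\le1-\delta$. Given the inputs up to $j-2$, this has probability tending to one as $\delta\to0$, uniformly. Indeed, step $j-1$ makes both variances bounded below with high probability, and then $\alpha_j$ has a uniformly atomless law.

Let $j_*$ be the first good index and $G_s$ the number of good indices up to $s$. Each factor in (a) is at most $C$, so the product is at most
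$$C^{j_*}\delta^{-2}\big(1+\sqrt{q_sq_s'}\big)(1-\delta)^{G_s-1}.$$
For small $\delta$, $\mathbb E\,C^{8j_*}$ is bounded. Also $G_s\to\infty$ in probability. Hölder's inequality proves (a).

(b) Since $|z\phi'(z)|\le|\phi(z)|$, the map $\log q_{j-1}\mapsto\log q_j$ has slope in $[0,\sigma^2/(\sigma^2+\kappa(x_j,x_j))]$. So the diagonals merge. For equal diagonals, (a) makes the off-diagonal entries merge. Continuity over a fixed number of final steps combines the two facts. ∎

The same contraction, run from the remote past, constructs the stationary ergodic solution of the variance recursion, and hence $q_\infty$.

### A.2 A Limit Space

Fix the weights and a free ultrafilter on the widths. Let $\mathcal H$ be the Hilbert ultraproduct of the spaces $(\mathbb R^n,\langle\cdot,\cdot\rangle)$. Let $\mu$ be the Loeb probability measure on neurons [18]. We use these standard facts.

- $\mathcal H=L^2(\mu)\oplus\mathcal H_0$. The first summand is the closure of the uniformly bounded sequences. The second consists of the *localized* vectors, whose coordinates tend to zero in measure, and is nonseparable. We write $a^\circ$ for the first component of $a$.
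- Bounded Lipschitz functions act coordinatewise and depend only on $a^\circ$. The operator $W$ is bounded. Thus (1) is defined on $\mathcal H$.
- Countably many conditions on norms and on averages of bounded Lipschitz functions can be met exactly if every finite set of them can be met approximately by vectors of bounded norm. This is a diagonal argument. In particular, there are Gaussian variables independent of any countable family.

A strict estimate that holds for every ultrafilter and every sequence of initial states holds for all large $n$, uniformly in the initial state. Expectations over finitely many inputs pass to the limit for bounded equicontinuous quantities.

For rational $p,\delta\in(0,1]$, there are at most $\exp(C_0np\log\frac2{p\delta}+o(n))$ vectors in $\delta\mathbb Z^n$ with norm at most $1$ and density at most $p$. A *code* $\xi$ is a finite list of scalar multiples of such vectors, viewed in $\mathcal H$. Its *cost* is the sum of their numbers $C_0p\log\frac2{p\delta}$. We always round toward zero. Rounding a unit vector to precision $\delta$ gives a code of cost $O(\log\frac2\delta)$.

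Let $\mathcal E(\xi)$ be the smallest closed subspace that contains $\xi$, $b$, the columns of $U$ and $\mathcal H_0$, and is stable under $W$ and under bounded Lipschitz functions of finitely many vectors. Let $P_\xi$ be the orthogonal projection onto it.

**Lemma 2.** *Almost surely, the following holds for every ultrafilter. Let $\xi$ have cost at most $B$, and let $E_0\perp E_1$ be separable closed subspaces of $\mathcal E(\xi)$. There is a linear map $Z:E_1\to L^2(\mu)$ such that $(Za)_{a\in E_1}$ is a centered Gaussian family with covariance $\sigma^2\langle a,a'\rangle$, independent of $(U,b,(WE_0)^\circ)$, and*
$$\|(W-Z)|_{E_1}\|_{\rm HS}\le\sigma\sqrt{2B}.$$

*Proof.* First let $E_0,E_1$ be finite dimensional, with combined orthonormal basis $e_1,\dots,e_k$. A *program* is a finite sequence of operations applied to $U$, $b$ and a code. Each operation is a multiplication by $W$ (a *query*), a rational linear combination, or a map from a countable dense family of bounded Lipschitz functions.

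Localized vectors can be rounded to any precision at arbitrarily small cost. So for any $\eta>0$, some program whose code costs at most $B+\eta$ queries vectors within $\eta$ of $e_1,\dots,e_k$.

Fix $n$, the program and a value of its code. Orthonormalize the queries in order to obtain $o_1,\dots,o_l$. When a query is dependent on earlier ones, add any new direction determined by them. Each $o_i$ is determined by $U,b,Wo_1,\dots,Wo_{i-1}$. Therefore $Y=(Wo_1,\dots,Wo_l)$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, independent of $(U,b)$. The same holds for $YO$ when $O$ is a fixed $l\times k$ matrix with orthonormal columns. Split $YO=(Y_0,Y_1)$ according to the dimensions of $E_0,E_1$.

Fix finitely many bounded Lipschitz test functions of a row. Given $(U,b,Y_0)$, call a matrix $Y_1'$ *typical* if its squared column norms, and the row averages of the tests at $(U,b,Y_0,Y_1')$, are within $\eta$ of their Gaussian expectations. Typical matrices have probability at least $1/2$.

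By Gaussian isoperimetry [19], $Y_1$ lies within Frobenius distance $\sigma\sqrt{2n(B+2\eta)}$ of a typical matrix, except with probability $e^{-n(B+2\eta)}$. Take a union bound over the values of the code. By Borel–Cantelli, the conclusion holds eventually for each of the countably many programs, test families, rational parameters and matrices $O$ in a dense set.

Choose $O$ so that $\sum_iO_{ij}o_i$ is within $O_k(\eta)$ of $e_j$. The nearby typical matrix then meets finitely many of the required conditions on $Z$, with arbitrarily small error. The diagonal argument finishes the proof, also for separable $E_0,E_1$. ∎

In particular, $W$ is exactly Gaussian on $\mathcal E(\emptyset)$.

### A.3 Ensembles

An *ensemble* is a square-integrable random vector $f(\omega)$ with values in a separable subspace of $\mathcal H$. Usually $\omega$ is an input history. Put
$$\|f\|_{\rm rms}^2=\mathbb E\|f\|^2,\qquad\|f\|_{\rm w}^2=\sup_{\|e\|=1}\mathbb E\langle f,e\rangle^2,\qquad N_\xi(f)=\|f-P_\xi f\|_{\rm w},\qquad N=N_\emptyset .$$
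The seminorm $N_\xi$ does not increase when we enlarge $\xi$, multiply by the indicator of an event, or project onto a larger space $\mathcal E(\xi')$. For any operator $A$, we have $\|Af\|_{\rm rms}\le\|A\|_{\rm HS}\|f\|_{\rm w}$. Finally, $\|f\|_{\rm w}^2$ is the operator norm of the Gram kernel $\langle f(\omega),f(\omega')\rangle$.

Let $\Gamma$ be a positive semidefinite kernel in $\omega$, and $Q$ one in $(\omega,x)$, with $x$ independent of $\omega$. Their pointwise product satisfies
$$\|\Gamma Q\|_{\rm op}\le\|\Gamma\|_{\rm op}\,\sup_\omega\big(\mathbb E_{x,x'}\,Q((\omega,x),(\omega,x'))^2\big)^{1/2}.\tag{5}$$
To see this, test against $\alpha(\omega,x)$. The kernel $R=\mathbb E_{x,x'}\,\alpha\alpha'Q$ is positive semidefinite, so $\mathbb E\,\Gamma R\le\|\Gamma\|_{\rm op}\mathbb E\,R(\omega,\omega)$. Now apply Cauchy–Schwarz to $R(\omega,\omega)$.

We also use Gaussian interpolation. For jointly Gaussian centered vectors $\zeta,\zeta'$,
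$$\operatorname{Cov}(X(\zeta),X'(\zeta'))=\sum_{i,k}\operatorname{Cov}(\zeta_i,\zeta_k')\int_0^1\mathbb E_\vartheta[\partial_iX\,\partial_kX']\,d\vartheta,\tag{6}$$
where $\mathbb E_\vartheta$ multiplies the cross-covariance by $\vartheta$. For $i=k$, the integrand is the Gram kernel of $\mathbb E[\partial_iX(\sqrt\vartheta\,\zeta+\sqrt{1-\vartheta}\,\tilde\zeta)\mid\zeta]$, with $\tilde\zeta$ an independent copy of $\zeta$. It is therefore positive semidefinite, with diagonal at most $\mathbb E(\partial_iX)^2$.

**Lemma 3 (sparse splitting).** *Let $r$ be an ensemble in $\mathcal E(\xi)$ with $\|r\|_{\rm rms}\le A\gamma$, where $A\ge2$, and let $0<\beta\le1/2$. There are an integer $L\le(A/\beta)^C$ and an ensemble $e$ in a finite-dimensional subspace of $\mathcal E(\xi)\cap L^\infty(\mu)$, with $\|e(\omega)\|_\infty\le L\|r(\omega)\|$, such that the following holds. For every sequence $I$ of sets of neurons of density at most $2/L$, some code $\xi'$ of cost at most $\beta$ contains $1_I$ and satisfies*
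$$N_{\xi'}\big(r+(L1_I-1)e\big)\le2\gamma .$$

*Proof.* Let $e_p$ be the unit eigenvectors of $\mathbb E\,r\otimes r$ with eigenvalue above $\gamma^2$. There are at most $A^2$ of them. Let $e_p^\flat$ be $e_p$ clipped to $[-\sqrt L,\sqrt L]$, and put $e=\sum_p\langle r,e_p\rangle e_p^\flat$. The bound on $\|e\|_\infty$ holds once $L\ge A^2$. Up to an ensemble of weak norm at most $\gamma$,
$$r+(L1_I-1)e=\sum_p\langle r,e_p\rangle\big(e_p-e_p^\flat+L1_Ie_p^\flat\big).$$
The vectors in parentheses have density at most $4/L$ and norm at most $2L$. Rounding them to precision $A^{-2}$ adds an error of at most $\gamma$. Together with $1_I$, they cost at most $CA^2L^{-1}\log(AL)$. This is below $\beta$ when $L$ is a large enough power of $A/\beta$. ∎

If $I_1,\dots,I_L$ partition the neurons, the perturbations $(L1_{I_i}-1)e$ average to zero.

## B Proof for Theorem 1: The Forward Kernel

Let $F^sh$ be the ensemble obtained from $h$ by $s$ steps of (1) with fresh inputs.

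### B.1 Contraction over a Bounded Number of Steps

**Lemma 4.** *There are $s_0$ and $\beta_0\in(0,1/2]$ with the following property. Let $\xi'\subset\xi$ have costs at most $\beta_0$ and $B$, and let $h$ be an ensemble in $\mathcal E(\xi)$. Then:*

*(a) $F^{s_0}h=f+r$, with $f,r$ in $\mathcal E(\xi)$, $N_{\xi'}(f)\le\frac1{10}N_{\xi'}(h)$ and $\|r\|_{\rm rms}\le C\sqrt B\,N_{\xi'}(h)$;*

*(b) $N(F^{s_0}h)\le\frac14N(h)+C(1+\sqrt B)N_{\xi'}(h)$;*

*(c) $N(Fh)\le C(1+\sqrt B)N(h)$.*

*Proof.* **Decomposition.** Start from any splitting $h=\bar h_0+z_0$ in which $\bar h_0$ lies in $\mathcal E(\xi')$ and the two parts have orthogonal spans. We construct $F^jh=\bar h_j+z_j+r_j$ with the same two properties, starting from $r_0=0$.

Let $E_0$ be the closed span of $\bar h_j$. Let $E_1$ be the closed span of the projection of $F^jh$ onto $E_0^\perp$, and let $P$ project onto $E_1$. Both $F^jh-\bar h_j-Pz_j$ and $z_j-Pz_j$ have norm at most $\|r_j\|$. Take $Z$ from Lemma 2, and extend it to the span of $z_j$ using independent Gaussians.

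Let $\mathcal G$ be the $\sigma$-field generated by $(U,b,(WE_0)^\circ)$, and define
$$g^*=(W\bar h_j+u(x_{j+1}))^\circ+Zz_j,\qquad\bar h_{j+1}=\mathbb E_\mu[\phi(g^*)\mid\mathcal G],\qquad z_{j+1}=\phi(g^*)-\bar h_{j+1}.$$
The vector $\bar h_{j+1}$ is a bounded Lipschitz function of $W\bar h_j+u$, so it lies in $\mathcal E(\xi')$. Every value of $z_{j+1}$ is orthogonal to every $\mathcal G$-measurable vector. Moreover,
$$\|r_{j+1}\|_{\rm rms}\le C\|r_j\|_{\rm rms}+C\sqrt B\,\|z_j\|_{\rm w}.\tag{7}$$

By (6), the Gram kernels of the $z_j$ satisfy $\Gamma_{j+1}=\Gamma_jQ_j$, where $Q_j$ is positive semidefinite and bounded by $C$. So (5) gives $\|z_j\|_{\rm w}\le C^j\|z_0\|_{\rm w}$. With (7), this proves (c).

**Contraction of $z$.** To use (5) more sharply, take two histories with a common past and independent futures, and condition on their first new inputs.

Suppose first that $\xi'$ has cost zero. Then their pair of values of $g^*$ is exactly Gaussian. The overlaps $\langle\bar h_j,\bar h_j'\rangle$ and $\langle\bar h_j+z_j,\bar h_j'+z_j'\rangle$ both follow (2), with the same variances. Thus $Q_1\cdots Q_{s-1}$ is a divided difference of the iterated overlap map. It is an average of the derivatives in Lemma 1(a). Choose $s_0$ so that $\mathbb E(Q_0\cdots Q_{s_0-1})^2\le10^{-5}$ for every past.

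Now let $\xi'$ have cost at most $\beta_0$. We have $\|\bar h_j\|\le1$ for $j\ge1$. By Lemma 2, $(W\bar h_j,W\bar h_j')$ is within $C\sqrt{\beta_0}$ of a Gaussian pair with the correct covariance, independent of $(U,b)$. By induction and uniform continuity, $Q_1,\dots,Q_{s_0-1}$ approach their values in the Gaussian recursion as $\beta_0\to0$, uniformly in the past and the inputs. For small $\beta_0$, (5) therefore gives
$$\|z_{s_0}\|_{\rm w}\le\tfrac1{10}\|z_0\|_{\rm w}.$$
Take $\bar h_0=P_{\xi'}h$ and project the decomposition onto $\mathcal E(\xi)$. This proves (a), with a constant independent of $\beta_0$.

**Contraction of $\bar h$.** The vectors $\bar h_j$ depend only on $\bar h_0$, on $\|z_0(\omega)\|$ and on the inputs. Replace $z_0$ by $z_0'=\|z_0\|e$, where $e$ is drawn uniformly from $k$ orthonormal localized vectors orthogonal to the span of $\bar h_0$. Put $h'=\bar h_0+z_0'$.

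As $k\to\infty$, we have $\|z_0'\|_{\rm w}\to0$, and hence $\|F^{s_0}h'-\bar h_{s_0}\|_{\rm w}\to0$. On the other hand, $h'$ lies in $\mathcal E(\xi')$ and $N(h')=N(\bar h_0)\le N(h)$. Apply (a) to $h'$ with the pair of codes $\emptyset\subset\xi'$. After decreasing $\beta_0$, we obtain
$$N(\bar h_{s_0})\le\big(\tfrac1{10}+C\sqrt{\beta_0}\big)N(h)\le\tfrac14N(h).$$
Adding the bounds on $z_{s_0}$ and $r_{s_0}$ proves (b). ∎

### B.2 Removing the Dependence on the Cost

**Lemma 5.** *Let $\nu$ be small, $\ell=\log(1/\nu)$, $k=\lceil\sqrt\ell\,\rceil$ and $s=ks_0$. Let $h$ be an ensemble in $\mathcal E(\xi)$, where $\xi$ costs at most $\ell^2$, and suppose $N(h)\le\nu$. Then some event $\mathcal A$ of probability at least $1-\sqrt\nu$ satisfies $N(1_{\mathcal A}F^sh)\le\nu/8$.*

*Proof.* We build a tree of ensembles of depth $k$ with root $h$. A node $h^{(j)}$ at depth $j$ has a code $\xi_j$ of cost at most $j\beta_0/k$. It lies in $\mathcal E(\xi\cup\xi_j)$ and satisfies
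$$N_{\xi_j}(h^{(j)})\le2^{-j}\nu.\tag{8}$$

Write $F^{s_0}h^{(j)}=f+r$ by Lemma 4(a). Apply Lemma 3 to $r$ with $\gamma=2^{-j}\nu/10$, $A=C\ell$ and $\beta=\beta_0/k$. This gives $e$ and $L\le\ell^C$. For a partition $I_1,\dots,I_L$ chosen below, the children of the node are
$$h^{(j+1)}=F^{s_0}h^{(j)}+\zeta_i,\qquad\zeta_i=(L1_{I_i}-1)e.$$
After adding the code from Lemma 3, each child satisfies (8). Lemma 4(b) gives
$$N(h^{(j+1)})\le\tfrac14N(h^{(j)})+\ell^C2^{-j}\nu.$$
So every leaf has $N\le\ell^C2^{-k}\nu\le\nu/16$.

It remains to compare $F^sh$ with the average of the leaves. Let $\Psi$ be the map given by at most $s$ steps with fixed inputs. We claim that the partition can be chosen so that, at all relevant base points $a$,
$$\Big\|\Psi(a)-\frac1L\sum_i\Psi(a+\zeta_i)\Big\|\le C^sL^2\|e\|_\infty^2.\tag{9}$$

Work at finite $n$. The linear terms cancel because $\sum_i\zeta_i=0$. Expanding one step at a time bounds the remainder by $C^s\max_{i,l}\|WJ_{0,l}\zeta_i\|_4^2$, with Jacobians taken along the trajectory of $a$.

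Assign neurons to the sets $I_i$ independently and uniformly. The coordinates of $\zeta_i$ are then independent, centered and bounded by $L\|e\|_\infty$. For a fixed matrix $M$, this gives $\mathbb E\|M\zeta_i\|_4\le C\|M\|L\|e\|_\infty$. The map $\zeta\mapsto\|M\zeta\|_4$ is convex, with Euclidean Lipschitz constant $n^{-1/4}\|M\|$. By Talagrand's convex concentration inequality [19], twice the bound fails with probability at most $Ce^{-c\sqrt n}$.

Borel–Cantelli gives one sequence of partitions that has the required densities and satisfies (9) for a countable dense set of base points, vectors $e$ and inputs. Continuity in $\mathcal H$ extends (9) to all of them.

Telescoping (9) down the tree gives
$$\mathbb E\|F^sh-\text{average of the leaves}\|\le C^s\ell^C\nu^2=\nu^{2-o(1)}.$$
Let $\mathcal A$ be the event that this norm is at most $\nu/16$. Markov's inequality and the convexity of $N$ finish the proof. ∎

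### B.3 One Reset Suffices

Let $U_1$ be the first column of $U$. Then $\operatorname{sign}U_1\in\mathcal E(\emptyset)$. An input within distance $1$ of $(R,0,\dots,0)$ gives a pre-activation $\sigma_uRU_1/\sqrt m$ plus a vector of norm at most $C$. Given $\nu_0>0$ and large enough $R$, such an input therefore sends every state into the set
$$\|h-\operatorname{sign}U_1\|\le\nu_0/2.\tag{10}$$
We call it a *reset*. Its probability is positive and independent of $n$.

**Lemma 6.** *For every small $\nu_0$ there is $t_1$ with the following property. If $h_0$ satisfies (10), then some event $\mathcal A$ of probability at least $1-4\sqrt{\nu_0}$ satisfies $N(1_{\mathcal A}h_t)\le\exp(-t^{3/5})$ for all $t\ge t_1$.*

*Proof.* Put $\nu_j=2^{-j}\nu_0$ and $\ell_j=\log(1/\nu_j)$. Let $\tau_0=0$ and $\tau_{j+1}=\tau_j+s_0\lceil\sqrt{\ell_j}\rceil$, so that $\tau_{j+1}\le C\ell_j^{3/2}$. We construct decreasing events $\mathcal A_j$, determined by the first $\tau_j$ inputs, with $N(1_{\mathcal A_j}h_{\tau_j})\le\nu_j/2$. The case $j=0$ is (10).

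Given $\mathcal A_j$, round $h_0$ so that the resulting trajectory $\hat h$ stays within $\nu_j/8$ of $h$ until time $\tau_{j+1}$. The cost is at most $C(\tau_{j+1}+\ell_j)\le\ell_j^2$. Apply Lemma 5 to $1_{\mathcal A_j}\hat h_{\tau_j}$ with $\nu=\nu_j$, and intersect its event with $\mathcal A_j$. The new bound is $\nu_j/8+\nu_j/8=\nu_{j+1}/2$, as required.

The event $\mathcal A=\bigcap_j\mathcal A_j$ fails with probability at most $\sum_j\sqrt{\nu_j}\le4\sqrt{\nu_0}$. For $\tau_j\le t<\tau_{j+1}$, Lemma 4(c) gives
$$N(1_{\mathcal A}h_t)\le(C\ell_j)^{C\sqrt{\ell_j}}\nu_j\le\sqrt{\nu_j}\le\exp(-ct^{2/3}).\qquad∎$$

### B.4 Completion of the Proof

Fix a small $\nu_0$ and a large $t$. With probability close to one, both sequences contain a reset before time $t/2$. Condition on their histories up to the first resets. Round the two resulting states, at cost $Ct$, so that $h_t,h_t'$ change by at most $e^{-t}$.

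Apply Lemma 2 with $E_0$ spanned by the $P_\emptyset$-projections of these two ensembles and $E_1$ spanned by the remainders. On $E_0$, the matrix $W$ is exactly Gaussian. On the events of Lemma 6, the error from $E_1$ has root mean square at most $C\sqrt t\exp(-(t/2)^{3/5})$. This proves the following.

> **One-step rule.** For large $t$, with probability close to one, the law of $(g_{t+1},g'_{t+1})$ under $\mu$ is close to $\mathcal N\big(0,\sigma^2\operatorname{Gram}(h_t,h_t')+\kappa_{t+1}\big)$, uniformly in the initial states.

A trajectory started from zero lies in $\mathcal E(\emptyset)$ and can be put entirely into $E_0$. The rule thus also holds when the second trajectory starts from zero at any time, with independent or identical inputs.

Apply the rule on the last $k$ steps, with $k$ fixed and large. By continuity, the Gram matrix follows (2) on these steps from some initial value. By Lemma 1(b), that value is forgotten. This proves the estimate at a fixed large time $t_0$ in the limit space, and hence for large $n$, uniformly in the initial states and in the initial matrix of (2). For $t>t_0$, condition on the inputs up to $t-t_0$.

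Finally, take zero initial states and lengths $T\le T'$. The case $T\ge t_0$ is already covered. If $T<t_0$ and $T'$ is large, apply the first assertion to the longer sequence up to the time the shorter one starts. Then use the one-step rule for the last $T$ steps. Only finitely many pairs $(T,T')$ remain, and for these all states lie in $\mathcal E(\emptyset)$. ∎

## C Proof for Theorem 2: The Lyapunov Exponent

Write $v_t=J_{0,t}v_0$.

### C.1 Upper Bound

Let $(G,Y)$ be a centered Gaussian pair under $\mu$, and let $d$ have entries in $[0,2]$. For every $y\in\mathcal H$,
$$\|dy\|\le\big(\|\phi'(G)\|+C\|d-\phi'(G)\|^{1/2}\big)\|Y\|+2\|y-Y\|.\tag{11}$$
Indeed, $\phi'(G)^2$ decreases in $|G|$ while $\mathbb E[Y^2\mid G]$ increases. So $\|\phi'(G)Y\|\le\|\phi'(G)\|\,\|Y\|$. Hölder's inequality bounds the term $(d-\phi'(G))Y$.

Fix $\varepsilon>0$, on which constants may now depend, and put
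$$a_j=\varepsilon+\chi\big(\sigma^2\|h_{j-1}\|^2+\kappa(x_j,x_j)\big)^{1/2}.$$

**Lemma 7.** *Fix a small $\nu_0$. Let $s$ be large, and then $n$ large. For every $h_0$ satisfying (10), every unit $v_0$ and every $t\in[s^4,s^5]$,*
$$\mathbb P_x\Big(\|v_t\|\ge e^{-s^6}\ \text{ and }\ \|v_{t+s}\|>e^{\varepsilon s}\|v_t\|\prod_{j=t+1}^{t+s}a_j\Big)\le5\sqrt{\nu_0}.$$

*Proof.* **Reduction to a finite ensemble.** Suppose the bound fails for infinitely many $n$, and take an ultrafilter concentrated on these widths. The limits of offending input words form a closed set of probability at least $5\sqrt{\nu_0}$. This set meets the event of Lemma 6 in probability at least $\sqrt{\nu_0}$.

Put $\delta=e^{-s^2}$, and sample $M=\lceil\delta^{-5}\rceil$ words independently from the intersection. For the uniform measure on the sample, $N(h_j)^4$ is at most the mean square of the Gram kernel of $h_j-P_\emptyset h_j$. For $j\ge t$, its expectation is at most $1/M+\nu_0^{-1/2}e^{-2t^{3/5}}$. So we can fix a sample with $N(h_j)\le\delta/2$ for $t\le j\le t+s$. For each sampled word, fix offending words that converge to it, together with their gains and tangent vectors.

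Round $h_0$ and $v_0$ to precision $e^{-s^8}$. The true gains differ from those of the rounded trajectory by at most $e^{-s^8/2}$ in norm. Round these differences to precision $e^{-s^7}$. The results have density at most $e^{-s^8/2}$. All these vectors together form a code $\xi$ of cost at most $Cs^8$.

Each gain has moved by at most $e^{-s^7}$ in every coordinate. The offending growth therefore persists, with $e^{\varepsilon s}/2$ in place of $e^{\varepsilon s}$. Multiplication by a bounded vector of $\mathcal E(\xi)$ preserves $\mathcal E(\xi)$, since it acts as usual on $L^2(\mu)$ and preserves $\mathcal H_0$. We may thus assume that all states, gains and tangent vectors lie in $\mathcal E(\xi)$, and that $N(h_j)\le\delta$ and $\|d_j-\phi'(g_j)\|\le\delta$ in the window.

**The induction.** Start from $v=v_t/\|v_t\|$. We alternate the normalized step $v\mapsto v^+=d\,(Wv)/a$ with a sparse splitting. After $j$ steps, we maintain a code $\xi'$ of cost at most $j\beta/s$, where $\beta=\beta(\varepsilon)$ is small, such that $v$ lies in $\mathcal E(\xi\cup\xi')$ and
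$$N_{\xi'}(v)\le1+j/s,\qquad\|v\|_{\rm rms}\le1+js^C,\qquad\max_\omega\|v(\omega)\|\le s^{Cj}=\delta^{-o(1)}.\tag{12}$$

Split $h=\bar h+z$ and $v=\bar v+\tilde v$ using $P_{\xi'}$. Take $Z$ from Lemma 2, with $E_0$ spanned by $\bar h,\bar v$ and $E_1$ spanned by $z,\tilde v$. Put $g^*=(W\bar h+u)^\circ+Zz$ and $y=(W\bar v)^\circ+Z\tilde v$. Up to a localized vector, $v^+=X+w+r$, where
$$X=\phi'(g^*)\,y/a,\qquad w=(d-\phi'(g^*))\,y/a,\qquad r=d\,((W-Z)\tilde v)/a.$$
Lemma 2 gives $\|d-\phi'(g^*)\|_{\rm rms}\le s^C\delta$ and $\|r\|_{\rm rms}\le s^C$. Also $\|r(\omega)\|\le C\|v(\omega)\|$.

Apply Lemma 2 once more, to $E_0\subset\mathcal E(\xi')$. It gives a Gaussian map $Z'$ within $C\sqrt\beta$ of $W$ on $E_0$. We may take $Z'$ conditionally independent of $Z$ given $\mathcal G$, the $\sigma$-field generated by $(U,b,(WE_0)^\circ)$. Then $G=Z'\bar h+Zz+u$ and $Y=Z'\bar v+Z\tilde v$ are jointly Gaussian. For small $\beta$, this and (11) give
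$$\sigma\|\phi'(g^*)\|\le a,\qquad\|v^+\|_{\rm rms}\le\|v\|_{\rm rms}+s^C.$$

Let $\gamma=1/(5s)$. We treat the three terms in turn.

*The term $X$.* Its conditional mean given $\mathcal G$ lies in $\mathcal E(\xi')$. Compute the Gram kernel of the remainder by (6). One term is $\langle\tilde v,\tilde v'\rangle$ times a positive semidefinite kernel with diagonal at most $1$. Each other term contains $\langle z,z'\rangle$, $\langle z,\tilde v'\rangle$ or $\langle\tilde v,z'\rangle$, so it has $L^2$ norm at most $\delta^{1-o(1)}$. By (5), $N_{\xi'}(X)\le N_{\xi'}(v)+\gamma$.

*The term $w$.* We have $\max\|w\|\le\delta^{-o(1)}$ and $\mathbb E\|w\|_1\le\delta^{1-o(1)}$. The operator $\mathbb E\,w\otimes w$ has at most $\delta^{-o(1)}$ unit eigenvectors with eigenvalue above $\gamma^2$. By the eigenvalue equation, each has $L^1$ norm at most $\delta^{1-o(1)}$. Round them to precision $\sqrt\delta$ and add them to $\xi'$. This costs at most $\delta^{1/2-o(1)}$ and gives $N_{\xi'}(w)\le2\gamma$.

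*The term $r$.* Project the decomposition onto $\mathcal E(\xi\cup\xi')$. Apply Lemma 3 to $r$, with cost $\beta/(2s)$ and any partition into nearly equal parts. It writes $v^+$ as the average of $L\le s^C$ ensembles $v^++(L1_{I_i}-1)e$. Each satisfies (12) at step $j+1$.

The remaining normalized steps are linear. Continue with the ensemble whose image under them has the largest rms norm. By convexity, this norm is at least that of the image of $v^+$. After $s$ steps, (12) gives $e^{\varepsilon s}/2\le s^C$, a contradiction. ∎

To finish, wait for a reset, normalize the tangent vector, and run $s^5$ steps. Cut $[s^4,s^5]$ into windows of length $s$. Call a window *bad* if the event in Lemma 7 occurs there. Then
$$\log\|v_{s^5}\|\le Cs^4+\sum_{\rm windows}\Big(\varepsilon s+\sum_j\log a_j+Cs\,1_{\rm bad}\Big).$$
This also holds if the norm ever drops below $e^{-s^6}$, because the left side is then at most $Cs^5-s^6$.

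Put $\lambda_\varepsilon=\mathbb E\log(\varepsilon+\sqrt{\chi(q_\infty)})$. For small $\nu_0$ and large $s$, Theorem 1 bounds the mean of the right side by $(\lambda_\varepsilon+3\varepsilon)s^5$. The waiting time for a reset is geometric and independent of $s$.

Repeat this cycle. The martingale strong law gives $\limsup_TT^{-1}\log\|v_T\|\le\lambda_\varepsilon+4\varepsilon$. Apply this to a basis of $\mathbb R^n$ and use $\lambda_\varepsilon\downarrow\lambda$. This proves the upper bound.

### C.2 Lower Bound

Fix $\varepsilon>0$ and a large $A$. The target growth at step $t$ is
$$\pi_t=\begin{cases}\log(\sigma\|d_t\|)-\varepsilon,&|x_t|\le A,\\-C_1(1+|x_t|^2),&|x_t|>A.\end{cases}$$
Whenever $\|Wh_{t-1}\|\le3\sigma$, at least half the entries of $d_t$ exceed $\vartheta=\exp(-C(1+|x_t|^2))$.

Let $G\sim\mathcal N(0,I_n)$. For such a gain $d_t$, any vector $w$ and any subspace $E$ of dimension at most $\sqrt n$, we claim that
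$$\mathbb E_G\Big(\frac{e^{\pi_t}}{\operatorname{dist}(w+\sigma d_tG,E)}\Big)^{c_1n}\le1.\tag{13}$$
Here $n$ is large, $c_1=c_1(\varepsilon,A)>0$, and $C_1$ is independent of $\varepsilon$ and $A$.

By Anderson's inequality we may take $w=0$. By interlacing, $P_{E^\perp}\operatorname{diag}(d_t)$ has at least $n/3$ singular values above $\vartheta$. The negative moments of a chi-square variable then give $\mathbb E\operatorname{dist}^{-cn}\le(C/\vartheta)^{cn}$ for $c\le1/6$. This proves (13) when $|x_t|>A$.

When $|x_t|\le A$, the singular values are bounded and have mean square $\|d_t\|^2-o(1)$, which is bounded below. So the distance exceeds $e^{-\varepsilon/2}\sigma\|d_t\|$ except with probability $e^{-cn}$. Cauchy–Schwarz on the exceptional event gives (13) for small $c_1$.

In the rest of this subsection, $T=2\lceil\log^2n\rceil$. A word $x_1,\dots,x_T$ is *admissible* if $\sum_j|x_j|^2\le2mT$. A *root* is a pair of vectors of norm at most $3\sigma$, used in place of $(Wh_0,Wv_0)$. A word *fails* from a root if, for some $j\le T$,
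$$\|v_j\|<\exp(\pi_2+\dots+\pi_j-\varepsilon T).$$

**Lemma 8.** *There is $M$ such that, for every $\delta>0$, almost surely for large $n$, the following configuration does not exist: a root and $M$ admissible failing words whose $2M$ first-step vectors $h_1^a,v_1^a$ have Gram matrix at least $\delta^2I$.*

*Proof.* On admissible words, $\sum_j|\pi_j|\le CT$. The vector $v_j$ is $C^j\sqrt n$-Lipschitz in the root and the inputs. Take nets of mesh $e^{-CT}$, keeping each input on its side of $|x|=A$. A configuration gives a net point at which all words fail up to a factor $2$ and the Gram matrix is at least $\delta^2I/4$. Including the failure times $j_a$, there are at most $\exp(C_2nT+O(MT^2))$ choices. The constant $C_2$ does not depend on $M$.

Fix one choice, and condition on $U,b$. Reveal $W$ through queries. At time $j$, query $h_j^1,\dots,h_j^M$ and then $v_j^1,\dots,v_j^M$. Let $\rho_j^a$ be the distance of $v_j^a$ from the span of all earlier queries. Then $\rho_1^a\ge\delta/2$ and $\rho_j^a\le\|v_j^a\|$.

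Just before $v_j^a$ is queried, we know $d_{j+1}^a$ and every query that precedes $v_{j+1}^a$. Conditionally on what has been revealed,
$$v_{j+1}^a=\text{a known vector}+\sigma\rho_j^a\,d_{j+1}^aG,\qquad G\sim\mathcal N(0,I_n).$$
By (13), each factor in
$$\prod_{a\le M}\ \prod_{j<j_a}\big(e^{\pi_{j+1}^a}\rho_j^a/\rho_{j+1}^a\big)^{c_1n}$$
has conditional mean at most $1$ in the order of the queries. Set the product to zero if a state query returns a vector of norm above $3\sigma$. Its mean is then at most $1$.

If all words fail, the product is at least $(\delta e^{\varepsilon T}/4)^{c_1nM}$. For $M>2C_2/(c_1\varepsilon)$, Markov's inequality and the union bound give a summable probability. ∎

**Lemma 9.** *Let $B_1,\dots,B_M$ be disjoint closed balls in the unit ball of $\mathbb R^m$. There are $p,\delta>0$ such that, for large $n$ and every $(h_0,v_0)$ with $v_0\ne0$, the following holds with probability at least $p$ over $x_1$. From the root $(Wh_1,Wv_1/\|v_1\|)$, every choice of next inputs $x^a\in B_a$ gives a Gram matrix at least $\delta^2I$.*

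*Proof.* Call a unit vector *$\eta$-sparse* if at most $\eta n$ of its coordinates exceed $\eta$ in absolute value. For small $\eta$, it suffices that $v_1/\|v_1\|$ be $\eta$-sparse and that $\|h_1-\operatorname{sign}U_1\|\le\eta$.

To see this, let $\eta\to0$ along a sequence of counterexamples. In the limit, $h_1=\operatorname{sign}U_1$ and $v_1/\|v_1\|\in\mathcal H_0$. These are orthonormal vectors in $\mathcal E(\emptyset)$. So the root $(G,Y)$ consists of independent Gaussians, independent of $(U,b)$. The $2M$ vectors are $\phi(G+u(x^a))$ and $\phi'(G+u(x^a))Y$.

The two groups are orthogonal. Within a group, the vectors are smooth nonpolynomial ridge functions in pairwise nonparallel directions. Differentiating a linear relation along directions that annihilate all terms but one shows that they are independent. Compactness in the $x^a$ gives $\delta$.

It remains to obtain sparsity. Take $L=\lceil4/\eta\rceil$ unit balls centered at $(R_k,0,\dots,0)$, with $1\ll R_1\ll\dots\ll R_L$. Every input in these balls brings $h_1$ within $\eta$ of $\operatorname{sign}U_1$. We claim that in at least one ball, every input also gives an $\eta$-sparse vector.

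Otherwise, choose a counterexample in each ball. For each, at least $\eta n/2$ coordinates of the normalized vector have size in $(\eta,2/\eta]$. Two counterexamples $x,x'$, from balls $k<k'$, share at least $n/L^2$ such coordinates. Put $\Lambda=-\log\phi'$. On the shared coordinates, $\Lambda(g_i(x'))-\Lambda(g_i(x))$ lies in one interval whose length is bounded in terms of $\eta$.

Discard at most half of these coordinates so that $(Wh_0)_i$, $b_i$ and the rows of $U$ are bounded in terms of $\eta$. The function $\Lambda$ is even, convex and unbounded. Hence the remaining $|g_i(x')|$ lie in an interval whose length is bounded in terms of $\eta$ and $R_k$. The corresponding $|U_{i1}|$ lie in an interval of length $O(1/R_{k'})$. For large $R_{k'}$, this contradicts the Gaussian empirical law of $U_1$.

Let $p$ be the least probability of the $L$ balls. ∎

Call a time $r$ *reliable* if no admissible word beginning with $x_{r+1}$ fails from $(Wh_r,Wv_r/\|v_r\|)$. On the event of Lemma 9, Lemma 8 shows that some ball $B_a$ contains no first letter of an admissible failing word. So, given the inputs before $r$, the time $r$ is reliable with probability at least a constant $p'>0$.

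Cut time into blocks of length $T/2$. Let $r_i$ be the first reliable time in block $i$, excluding its last step, or the start of the block if there is none. Call $i$ *regular* if blocks $i$ and $i+1$ both contain such a reliable time and their inputs form an admissible word. Given the earlier blocks, $i$ is irregular with probability at most $e^{-cT}$. For regular $i$,
$$\log\|v_{r_{i+1}}\|-\log\|v_{r_i}\|\ge\sum_{t=r_i+1}^{r_{i+1}}\pi_t-2\varepsilon T.$$

For irregular $i$, use the least singular value of $W$ and the bound $\|g_t\|_\infty^2\le n\|g_t\|^2$. They show that one step lowers $\log\|v_t\|$ by at most $Cn(1+|x_t|^2)$. The conditional expected extra loss per block is therefore at most $CnTe^{-cT/2}=o(1)$. The martingale strong law, applied to even and odd $i$ separately, gives
$$\liminf_t\frac1t\log\|v_t\|\ge\liminf_t\frac1t\sum_{j\le t}\pi_j-5\varepsilon .$$

For large $A$ and $t_0$, Theorem 1 gives $\mathbb E[\pi_{t+t_0}\mid x_1,\dots,x_t]\ge\lambda-3\varepsilon$ for all $t$. The $\pi_t$ have bounded second moments. The strong law along residue classes modulo $t_0$ bounds the right side above from below by $\lambda-8\varepsilon$. ∎

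## D Proof for Theorem 3: The RNTK

Assume $\lambda<0$.

### D.1 Distant Time Steps Are Negligible

For $\eta>0$, let $\Lambda_{r,t}$ be the supremum of $\|\operatorname{diag}(\tilde d_t)W\cdots\operatorname{diag}(\tilde d_{r+1})W\|$ over all $\tilde d_j\in[0,2]^n$ with $\|\tilde d_j-d_j\|\le\eta$.

**Lemma 10.** *There are $\eta,p>0$ such that, for large $n$ and every $h_0$, we have $\mathbb E_x\Lambda_{0,t}^p\le Ce^{-ct}$ for all $t$.*

*Proof.* Let $h^0$ be the trajectory from zero with the same inputs as $h$. At late times, the pair $(h,h^0)$ obeys the one-step rule. Under (2), the variances merge. At equal variances, the squared distance is multiplied at step $j$ by at most $\chi(q_j)$, by (6) and Cauchy–Schwarz. These factors have product tending to zero because $\lambda<0$. Thus $\|h_t-h_t^0\|\to0$ in probability in the limit space, uniformly in $h_0$.

Now take a window of $s$ steps and gains $\tilde d_j$ within $e^{-s^2}$ of $\phi'(g_j^0)$. A unit vector is a sum of $s^2$ disjointly supported vectors of density at most $2/s^2$, whose norms sum to at most $s$. Normalize one of them and round it to precision $(\varepsilon/C)^s$. Round the differences $\tilde d_j-\phi'(g_j^0)$ to precision $e^{-s^2/2}$.

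The resulting code has cost $o(1)$ as $s\to\infty$, and its space contains the successive tangent vectors. Lemma 2 and (11) bound the growth at step $j$ by $\varepsilon+\sqrt{\chi(q_j)}$. Including rounding errors, the product over the window has norm at most $2s\prod_j(\varepsilon+\sqrt{\chi(q_j)})$.

Take $\varepsilon$ small, $s$ large and $\eta=e^{-s^2}/2$. At sufficiently late windows, this bound applies to $\Lambda$ with probability arbitrarily close to one. It transfers to large $n$, with $3s$ in place of $2s$, uniformly on compact sets of inputs. On all other windows use the bound $C^s$.

Hence, for some fixed $T_1$, we have $\log\Lambda_{0,T_1}\le X$, where $|X|\le CT_1$ and $\mathbb EX\le\lambda T_1/2$. For small $p$, this gives $\mathbb E\Lambda_{0,T_1}^p\le e^{-c}$, uniformly in $h_0$ and in large $n$. Submultiplicativity and the Markov property finish the proof. ∎

We need the same decay near the initialization. Fix $R$, and use tildes for parameters with $|\tilde\theta-\theta_0|\le R$. Then $\|\tilde W-W\|\le CR/\sqrt n$, and one step of (1) changes by at most $CR(1+|x_t|)/\sqrt n$. Put $\Delta_t=\sup_{\tilde\theta}\|\tilde h_t-h_t\|$. We claim that for every $\varepsilon>0$ there is $k$ such that, for large $n$ and all $t$,
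$$\mathbb P(\Delta_{t+k}>\varepsilon\mid x_1,\dots,x_t)\le\varepsilon.\tag{14}$$

We may assume $\varepsilon\le\eta/C$. By Lemma 10, there is $A$ such that $\sup_j\Lambda_{\tau,\tau+j}\le A$ with probability at least $1-\varepsilon/3$, from any stopping time $\tau$. Choose $k$ so that, with probability at least $1-\varepsilon/3$, a reset within $k$ steps makes $\Delta\le\varepsilon/(2A)$.

After that reset, the difference of the two trajectories evolves through secant gains, up to additive errors that vanish in probability. While $\Delta\le\varepsilon$, these gains are within $\eta$ of the true ones. Induction over the remaining steps proves (14).

Consequently, the logarithm of $\sup_{\tilde\theta}\|\tilde J\|$ over a block of $T_1$ steps is also dominated by a bounded variable of negative mean, given the inputs up to $k$ steps before the block. Group many such blocks and argue as in Lemma 10. After decreasing $p$, we obtain
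$$\mathbb E\sup_{\tilde\theta}\|\tilde J_{r,t}\|^p\le Ce^{-c(t-r)}.\tag{15}$$

### D.2 Convergence at Initialization

Let $\delta_t=\sigma_v\operatorname{diag}(d_t)J_{t,T}^\top V$. Backpropagation gives
$$\widehat\Theta(x,x')=\sigma_v^2\langle h_T,h'_{T'}\rangle+\sum_{t,t'}\langle\delta_t,\delta'_{t'}\rangle\big(\sigma^2\langle h_{t-1},h'_{t'-1}\rangle+\kappa(x_t,x'_{t'})\big).$$
Step $t$ contributes a vector of length at most $C(1+|x_t|)\|J_{t,T}\|$ to $\nabla_\theta f$. By (15), the total contribution of lags above $k$ tends to zero in probability as $k\to\infty$. This is uniform in the lengths, in large $n$, and over the parameter ball.

Consider bounded lags. Since $V$ is independent of the states, $\langle\delta_t,\delta'_{t'}\rangle$ is within $o(1)$ in probability of
$$\frac{\sigma_v^2}n\operatorname{tr}\big(J_{t,T}\operatorname{diag}(d_td'_{t'})\,J_{t',T'}'^{\,\top}\big).$$
For deterministic bounded gains, Wick's formula leaves only the nested pairing at leading order. Up to $o(1)$, the expression is zero if the two lags differ. If both equal $l$, it is $\sigma_v^2\sigma^{2l}\prod_{j=0}^l\langle d_{T-j},d'_{T'-j}\rangle$.

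This approximation holds simultaneously for all bounded gains, in the manner of [21]. On the set $\|W\|\le3\sigma$, the normalized trace is $C/n$-Lipschitz in $\mathbf W$. Fixed deviations therefore have probability $e^{-cn^2}$, while a net of the gains in the maximum norm has $e^{Cn}$ points.

Theorem 1 identifies the remaining inner products, uniformly in the lengths. We recover the terms of (3) with lag at most $k$.

The tail of (3) is also uniformly small. At fixed length, $\Pi_t(x,x)$ is the limit of $\|\delta_t\|^2$, so it inherits exponential moment decay from (15) by Fatou's lemma. Cauchy–Schwarz handles $\Pi_t(x,x')$. This proves part 1.

### D.3 Convergence during Training

We have $\Delta_t\to0$ in probability, uniformly in $t$. This follows from (14), and from continuity for bounded $t$.

The backward vectors at $\theta_0$ are linear in $V$. At bounded lags, their $\|\cdot\|_4$ norms are therefore tight. Hölder's inequality and backward induction give $\sup_{\tilde\theta}\|\tilde\delta_t-\delta_t\|\to0$ at these lags. Together with the tail bound,
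$$\sup_{|\tilde\theta-\theta_0|\le R}|\nabla f_{\tilde\theta}(x)-\nabla f_{\theta_0}(x)|\to0$$
in probability, uniformly in the length.

The rest is the usual linearization argument [22]. The initial residual and the gradient norms are tight. On the event $\Theta(\mathcal X,\mathcal X)\succeq c_0I$, the empirical kernel is $\Theta+o(1)$ while $\theta_\tau$ stays in the ball, so the residual decays at rate at least $c_0/2$. The parameter path then has tight length. For large $R$, with probability close to one, it never leaves the ball.

The difference $e_\tau$ between the network residual and the kernel residual satisfies $e_0=0$ and
$$\dot e_\tau=-\Theta(\mathcal X,\mathcal X)e_\tau+o(1)\,e^{-c_0\tau/2}.$$
Hence $\int_0^\infty|e_\tau|\,d\tau=o(1)$. Integrating the two equations for the prediction at $x$ proves part 2. ∎
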